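# EXISTENCE THEOREMS FOR PARETO OPTIMIZATION UNDER A SECOND ORDER PROPERTY (Q)

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification* (2020). Primary 49J27, 49J45, 90C29; Secondary 03C64.

1\. **Introduction.** Existence theorems for control problems with several cost criteria usually rest on convexity with respect to the ordering cone. We refer to Olech [13] for Euclidean spaces, to Cesari and Suryanarayana [5], [6] for Banach spaces, where convexity is part of property (Q), and to Avgerinos and Papageorgiou [1] for Banach lattices. Abstract theorems such as that of Luc [11] start from a completeness property of the set of costs, which must then be verified.

Here we replace property (Q) in [5, Theorem 1] by a weaker property (Q₂). It asks for a control only at those minima of weighted costs which are nondegenerate to second order as the weights vary. The cost space is reflexive, as in [5], and a growth condition takes the place of the angle property and the lower bound (Theorem 1).

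For autonomous systems with finitely many criteria and compact semialgebraic, or more generally o-minimal, data, we prove the converse. Property (Q₂) is necessary if an optimum is to exist for every closed compact class and every continuous Mayer term (Theorem 2). An example with three criteria shows that convexity with respect to a fixed weighted sum, or a fixed lexicographic order, is not necessary.

Successive minimization and separation by linear functionals are classical; see Olech [12] and Sterna-Karwat [14]. The choice of a parameter at which the value function is regular comes from perturbed optimization [9], [3]; for a recent first order result on weighted sums see [10]. Testing a hypothesis against all lower order terms follows Ball and Murat [2]. We know of no earlier occurrence of (Q₂) or of Theorem 2.

2\. **The main statement.** Let $Z$ be a real reflexive Banach space and $\Lambda\ni0$ a convex cone in $Z$. The notation $z<_\Lambda z'$ means $z'-z\in\Lambda$. Let $X$ be a topological space, $B$ a Banach space, and $G,Y,U$ metric spaces, the last two σ-compact. Let $\mu$ be a finite complete measure on $G$ for which Borel sets are measurable.

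The data are a set $S\subset G\times Y\times U$, with projection $A$ on $G\times Y$, and functions $f:S\to B$, $g:S\to Z$. They satisfy condition (C) of [5]: there are compact subsets of $G$, with complements of arbitrarily small measure, over which $A,S$ are closed and $f,g$ are weakly continuous.

On a set $X_0\subset X$ we are given maps $L$ into $L_1(G,B)$, $M$ into the measurable $Y$-valued functions, and $h$ into $Z$. If $x_k\in X_0$ and $x_k\to x$, we require that $x\in X_0$ and that, along a subsequence, $Lx_k\to Lx$ weakly, $Mx_k\to Mx$ in measure, and $h(x_k)\to h(x)$ in norm. In [5] the Mayer term $h$ is zero.

A pair $(x,u)$, with $x\in X_0$ and $u$ measurable, is *admissible* if $(t,Mx(t),u(t))\in S$ and $Lx(t)=f(t,Mx(t),u(t))$ a.e., and the Bochner integral in

$$I[x,u]=h(x)+\int_G g(t,Mx(t),u(t))\,d\mu$$

exists. A class $\Omega$ of admissible pairs is *closed* if, whenever $(x_k,u_k)\in\Omega$, $x_k\to x$ and $(x,u)$ is admissible, some $(x,\bar u)\in\Omega$ satisfies $I[x,\bar u]<_\Lambda I[x,u]$. We write $\{x\}_\Omega$ for the set of first components of $\Omega$. A pair in $\Omega$ is a *Pareto optimum* if no pair in $\Omega$ has a different cost which is $<_\Lambda$ its cost.

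For $y\in Y$ and $v\in B$ we put

$$Q^*(t,y)=\bigcap_{\epsilon>0}\operatorname{cl\,co}\,[(g,f)(t,y',u)\mid (t,y',u)\in S,\ d(y',y)\le\epsilon],$$

$$R(t,y,v)=[z\mid (z,v)\in Q^*(t,y)],\qquad K(t,y,v)=[g(t,y,u)\mid (t,y,u)\in S,\ f(t,y,u)=v].$$

Thus $K\subset R$. These are the true and the relaxed costs of the velocity $v$.

For a nonempty set $F\subset Z$ and $a\in Z^*$, let $m(F,a)=\inf[az\mid z\in F]$, and let $F^a$ be the set where this infimum is attained. When $m(F,a)$ is finite, put

$$D(F,a,b,\epsilon)=2m(F,a)-m(F,a+\epsilon b)-m(F,a-\epsilon b)\ge0 .$$

We call $F$ *nondegenerate at $a$ along* $b\in Z^*$ if

$$\liminf_{\epsilon\to0+}\epsilon^{-2}D(F,a,b,\epsilon)<\infty.$$

Given $a_1,\dots,a_r\in Z^*$, we write $F_0=F$ and $F_j=(F_{j-1})^{a_j}$.

A *family of weights* is a $C^2$ map $p$, possibly constant, from a nonempty open subset of a Euclidean space $E^d$ or of $\ell_2$ into $Z^*$. Its *tangents* at $s$ are its partial derivatives there. A *system of weights* of length $r$ consists of a family $p_1$, a family $p_2(s_1;\cdot)$ for each parameter $s_1$ of $p_1$, and so on up to $p_r(s_1,\dots,s_{r-1};\cdot)$. The dependence on the earlier parameters is arbitrary.

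A choice of $s_1,\dots,s_r$ is a *branch*. It determines the weights $a_j=p_j(s_1,\dots,s_{j-1};s_j)$ and the tangents of each level $j$. We require of a system that, on every branch,

$$(a_1\lambda,\dots,a_r\lambda)\text{ has a first nonzero entry, and it is positive, for all }\lambda\in\Lambda\setminus\{0\}.\tag{1}$$

A set $F$ is *nondegenerate on the branch* if $F_r\ne\emptyset$ and each $F_{j-1}$ is nondegenerate at $a_j$ along all tangents of level $j$.

We say that *property* (Q₂) holds for the system if, for each branch, the following is true for almost all $t$ and all $y,v$:

$$R=R(t,y,v)\text{ nondegenerate on the branch}\quad\Longrightarrow\quad R_r\cap K(t,y,v)\ne\emptyset .$$

THEOREM 1. *In this setting, let $\Omega$ be a nonempty closed class with $\{x\}_\Omega$ relatively sequentially compact. Suppose that* (Q₂) *holds for some system of weights, and that for each value $a$ of $p_1$ there are $c\ge0$ and $\psi\in L_1(G)$ with*

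$$\|g(t,y,u)\|\le\psi(t)+c\,ag(t,y,u)\quad\text{on }S.\tag{2}$$

*Then $I$ has a Pareto optimum in $\Omega$.*

This contains [5, Theorem 1]. There one has $a\ne0$ with $a\lambda\ge\epsilon\|a\|\|\lambda\|$ on $\Lambda$, and an integrable $\varphi$ with $\varphi<_\Lambda g$. These give (1) and (2) for the single constant weight $a$. If $R(t,y,v)\neq\emptyset$, then $y$ belongs to the closed section $A(t)$. For $z\in R^a$, property (Q) gives $z'\in K$ with $z'<_\Lambda z$. Hence $z'\in R^a$, and (Q₂) holds.

If in addition $Z$ is separable, we may instead take $p_1(s)=a+\sum s_ib_i$ on a small ball of $\ell_2$, where the $b_i$ separate points and $\|b_i\|\le2^{-i}$. Since $D(R,p,b,\epsilon)\ge\epsilon|b(z-z')|$ for $z,z'\in R^p$, nondegeneracy makes $R^p$ a single point. In place of (Q), it therefore suffices that $K$ contain the points of $R$ exposed by weights near $a$.

3\. **Proof of Theorem 1.** We use four standard facts.

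(a) A product measurable subset of $G\times H$, with $H$ a Souslin metric space, has a measurable projection on $G$. It has a sequence of measurable selections which is dense in every nonempty section [4, III.22, III.23].

(b) In a Banach space, relative weak compactness and relative weak sequential compactness coincide. Every point in the weak closure of such a set is the weak limit of a sequence from it (Eberlein–Šmulian).

(c) A bounded sequence in $L_1(G,Z)$ has a subsequence $z_k$, and sets $G_k$ with $\sum\mu(G\setminus G_k)<\infty$, such that $z_k1_{G_k}$ converges weakly. This combines the Kadec–Pełczyński splitting lemma with Dunford's theorem that bounded uniformly integrable sets are relatively weakly compact when $Z$ is reflexive [7, IV.2].

(d) For a continuous real function $V$ on a nonempty open subset of a Hilbert space, there are $s,\xi,\kappa$ such that $V(s')\ge V(s)+\langle\xi,s'-s\rangle-\kappa|s'-s|^2$ for $s'$ near $s$ [3].

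By (C), after a null set is removed from $G$, the set $S$ is σ-compact and $f,g$ are Borel maps with separable ranges. For measurable $y(\cdot)$, apply (a) to the points $(y',u,g,f)$ with $d(y',y(t))\le1/k$, and take rational convex combinations of the $(g,f)$ components of the selections. This shows that $t\mapsto Q^*(t,y(t))$ has a measurable graph.

Let $\mathcal K$ be the closure of $[(Mx,Lx,h(x))\mid x\in\{x\}_\Omega]$ in the product of the three topologies specified in §2. The closure of each projection is compact metric or weakly compact. Since compact metric spaces embed in $\ell_2$, fact (b) applies to $\mathcal K$. Thus $\mathcal K$ is sequentially compact, and each of its points equals $(Mx,Lx,h(x))$ for some limit $x$ of a sequence in $\{x\}_\Omega$. Put

$$W=\Big[\eta+\int z\,d\mu\ \Big|\ (y,v,\eta)\in\mathcal K,\ z\in L_1(G,Z),\ z(t)\in R(t,y(t),v(t))\text{ a.e.}\Big].$$

Then $I(\Omega)\subset W$.

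LEMMA 1. *If $a$ is a value of $p_1$, then $m(W,\cdot)$ is finite and Lipschitz near $a$, and $W^a$ is nonempty and weakly compact.*

PROOF. Inequality (2) passes to closed convex hulls, so $\|z\|\le\psi(t)+c\,az$ on $R(t,y,v)$. Hence $\|\zeta\|\le c_0+c\,a\zeta$ on $W$ for some $c_0$. If $c\|p-a\|\le1/2$, it follows that $\|\zeta\|\le2c_0+2c\,p\zeta$. For $p$ near $a$, the infimum $m(W,p)$ may therefore be taken over one fixed bounded subset of $W$. This proves the first assertion.

Let $\zeta_k=\eta_k+\int z_k\in W$, with associated $y_k,v_k$, satisfy $a\zeta_k\to m(W,a)$. Then $(z_k)$ is bounded in $L_1$. Passing to a subsequence, we may suppose that $(y_k,v_k,\eta_k)\to(y,v,\eta)$ in $\mathcal K$, that $y_k\to y$ a.e., and that $\zeta_k\to\zeta$ weakly.

By (c) and Mazur's theorem, there are convex combinations $(\bar z_k,\bar v_k)$ of the $(z_i,v_i)$, $i\ge k$, which converge a.e. to $(z,v)$ for some $z\in L_1$. For each $\epsilon$ and almost all $t$, these combinations eventually lie in the closed convex set with index $\epsilon$ in the definition of $Q^*(t,y(t))$. Hence $z(t)\in R(t,y(t),v(t))$ a.e.

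Put $e=\zeta-\eta-\int z$. Since $\eta+\int z\in W$, we have $ae\le0$. For $\|b\|\le1$, Fatou's lemma applied to $\psi+(ca-b)\bar z_k\ge0$ gives $be\le c\,ae$. So $e=0$ and $\zeta\in W^a$. The second assertion now follows from (b). ∎

LEMMA 2. *Let $p$ be a family of weights, and let $m(F,\cdot)$ be finite and Lipschitz near each value of $p$. Then there is $s$ such that $D(F,p(s),b,\epsilon)=O(\epsilon^2)$ for each tangent $b$ at $s$.*

PROOF. Apply (d) to $V(s)=m(F,p(s))$. For a coordinate vector $e$ and small $\epsilon$ we get $2V(s)-V(s+\epsilon e)-V(s-\epsilon e)\le2\kappa\epsilon^2$. Also $p(s\pm\epsilon e)=p(s)\pm\epsilon b+O(\epsilon^2)$, where $b$ is the corresponding tangent. ∎

We now choose a branch. Lemma 2, applied to $W$ and $p_1$, gives $s_1$, and $W_1=W^{a_1}$ is nonempty and weakly compact by Lemma 1. Apply Lemma 2 next to $W_1$ and $p_2(s_1;\cdot)$, and continue. We obtain a branch with $W_r\ne\emptyset$ and

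$$D(W_{j-1},a_j,b,\epsilon)=O(\epsilon^2)\tag{3}$$

for all tangents $b$ of level $j$, $1\le j\le r$. By (1), every point of $W_r$ is $\Lambda$-minimal in $W$.

Take $\eta+\int z\in W_r$, with associated $y,v$, and let $R(t)=R(t,y(t),v(t))$. We show by induction that $R_j(\cdot)$ has a measurable graph and contains $z(t)$ a.e. Suppose this holds for $j-1$. Every integrable selection $z'$ of $R_{j-1}(\cdot)$ satisfies $a_iz'=a_iz$ a.e. for $i<j$, so $\eta+\int z'\in W_{j-1}$. Consequently,

$$m(W_{j-1},p)\le p\eta+\int m(R_{j-1}(t),p)\,d\mu,\qquad p\in Z^*.\tag{4}$$

To see this, take dense selections $z^1,z^2,\dots$ from (a). At each $t$ minimize $p$ over $z(t)$ and those of $z^1(t),\dots,z^k(t)$ which have norm at most $k$, and use monotone convergence.

For $p=a_j$, the left side of (4) is $a_j\eta+\int a_jz$. Hence equality holds in (4), and $z(t)\in R_j(t)$ a.e. The integrand in (4) is measurable, so the graph of $R_j$ is measurable. This completes the induction.

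Using (4) also for $p=a_j\pm\epsilon b$, we obtain

$$\int D(R_{j-1}(t),a_j,b,\epsilon)\,d\mu\le D(W_{j-1},a_j,b,\epsilon).$$

There are only countably many tangents. By (3) and Fatou's lemma, $R(t)$ is nondegenerate on the branch for almost all $t$.

Property (Q₂) and (a) now give a measurable $u$ such that, a.e.,

$$(t,y(t),u(t))\in S,\qquad f(t,y(t),u(t))=v(t),\qquad a_jg(t,y(t),u(t))=a_jz(t)\quad(1\le j\le r).$$

By (2), $g(\cdot,y,u)$ is integrable. Write $(y,v,\eta)=(Mx,Lx,h(x))$, with $x$ the limit of a sequence in $\{x\}_\Omega$. Then $(x,u)$ is admissible and $I[x,u]\in W_r$. Closedness gives $(x,\bar u)\in\Omega$ with $I[x,\bar u]<_\Lambda I[x,u]$. By minimality in $W$ the two costs are equal, and $(x,\bar u)$ is a Pareto optimum. ∎

4\. **The converse statement.** In this section $G=[0,1]$ with Lebesgue measure, $Z=E^N$, $B=E^n$, and $Y,U$ are Euclidean spaces. The cone $\Lambda\ne\{0\}$ is closed and contains no line. We take $S=G\times S_0$, with $S_0$ nonempty and compact, and $f,g$ continuous and independent of $t$. By Carathéodory's theorem and compactness,

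$$Q^*(y)=\operatorname{co}\,[(g,f)(y,u)\mid(y,u)\in S_0].$$

We assume that $\Lambda,S_0,f,g$ are *definable* in an o-minimal structure on the real field. This covers semialgebraic data. It also covers functions analytic near a compact semianalytic $S_0$, with $\Lambda$ semialgebraic. We use these facts from [8]:

- First order formulas preserve definability, and definable families of nonempty sets have definable selections.
- Definable functions of one variable have one-sided limits, possibly infinite.
- A definable set splits into finitely many $C^2$ cells, compatible with given definable subsets, on which given definable maps are continuous. Cells are embedded manifolds.
- For nonempty definable $H$, $\dim(\operatorname{cl}H\setminus H)<\dim H$.

We first describe a finite test. A *position* of length $j\ge0$ is a list $(a_1,T_1,\dots,a_j,T_j)$ of mutually orthogonal subspaces $T_i\subset E^N$ and unit vectors $a_i\in T_i$. Put $Z_j=(T_1+\dots+T_j)^\perp$, with $Z_0=E^N$. The position is *final* if $\Lambda\cap Z_j=\{0\}$, which is always the case for $j=N$. We define *favorable* positions by downward induction on $j$.

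A final position is favorable if $R_j\cap K(y,v)\ne\emptyset$ whenever $R=R(y,v)$ is nonempty and $R_{i-1}$ is nondegenerate at $a_i$ along every vector of $T_i$, for $1\le i\le j$.

For a position which is not final, start from the nonempty set

$$H^0=[a\in Z_j\mid |a|=1,\ a\lambda\ge0\text{ for all }\lambda\in\Lambda\cap Z_j].$$

Call $a\in H^k$ *smooth* if $H^k$ is a $C^2$ submanifold near $a$, possibly of dimension zero. In that case let $T^k(a)$ be the span of $a$ and the tangent space at $a$. Form $H^{k+1}$ by deleting from $H^k$ every smooth point $a$ for which the position extended by $(a,T^k(a))$ is unfavorable. The given position is favorable if $H^N\ne\emptyset$.

All these conditions are first order. Hence the favorable positions, and the sets $H^k$ as families indexed by the position, are definable.

THEOREM 2. *For autonomous, compact, definable data as above, the following are equivalent.*

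(i) *For all $X,X_0,L,M,h$ as in §2, every nonempty closed class $\Omega$ with $\{x\}_\Omega$ relatively sequentially compact contains a Pareto optimum.*

(ii) *Property* (Q₂) *holds for some system of weights.*

(iii) *The position of length zero is favorable.*

*For semialgebraic data with rational coefficients,* (i) *is algorithmically decidable.*

Theorem 1, with $c=0$, gives (ii)⇒(i). Once the equivalence is proved, the last assertion follows from Tarski's decision theorem applied to (iii). For the other implications we need a quadratic estimate.

LEMMA 3. *Let $R\subset E^N$ be compact and definable, and let $c\in R^a$. Let $T$ be spanned by $a$ and by vectors along which $R$ is nondegenerate at $a$. Then $R$ is nondegenerate at $a$ along all of $T$, the set $R^a-c$ is orthogonal to $T$, and for some $\kappa$*

$$p(z-c)\ge-\kappa\big(|p-a|^2+\operatorname{dist}(p,T)\big),\qquad z\in R,\ p\in E^N .$$

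PROOF. The function $\sigma(b)=(a+b)c-m(R,a+b)$ is nonnegative, convex and Lipschitz, and $D(R,a,b,\epsilon)=\sigma(\epsilon b)+\sigma(-\epsilon b)$. By definability, the lower limit defining nondegeneracy is a limit. So $\sigma(\pm\epsilon b)=O(\epsilon^2)$ for the given vectors, while $\sigma(\pm\epsilon a)=0$ for $\epsilon\le1$.

Convexity gives $\sigma(b)=O(|b|^2)$ on $T$ near zero, which proves the first assertion. The Lipschitz property then gives the displayed estimate. Taking $p=a\pm\epsilon b$, with $b\in T$ and $z\in R^a$, gives the orthogonality. ∎

PROOF OF (iii)⇒(ii). Consider a favorable position which is not final. Since $\dim H^0\le N-1$ and $H^N\ne\emptyset$, we have $\dim H^{k+1}=\dim H^k$ for some $k<N$. Decompose $H^k$ into cells compatibly with $H^{k+1}$. From a cell of top dimension in $H^{k+1}$ remove the closures of all the other cells. What remains is a nonempty $C^2$ manifold, open in $H^k$. Its points $a$ are smooth and are not deleted, so each extension by $(a,T^k(a))$ is favorable.

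Take a local parametrization of this manifold as the next family of weights, constant if the dimension is zero. Start from length zero, continue until a final position is reached, and pad with zero weights up to length $N$.

To check (1), let $\lambda\in\Lambda\cap Z_{j-1}$. Then $p_j\lambda\ge0$ throughout the family $p_j$. If $a_j\lambda=0$, this function has a minimum at $s_j$, so the tangents annihilate $\lambda$ and $\lambda\in Z_j$. Since the last position is final, (1) follows. Lemma 3 and the definition of a favorable final position give (Q₂). ∎

For (i)⇒(iii), suppose that the position of length zero is unfavorable. We shall construct a class with no Pareto optimum.

At an unfavorable position which is not final, each $a\in H^0$ is deleted at exactly one step $k<N$, and the extension by $(a,T^k(a))$ is again unfavorable. A *chain* is a list $\omega=(a_1,\dots,a_r)$ obtained by making such extensions from length zero until a final position is reached. Its first $j$ weights determine $T_j$, $Z_j$, the step $k_j$, and the set $H_j=H^{k_j}$ from which $a_j$ was deleted. We call $(k_1,\dots,k_r)$ its *type*. There are finitely many types, and the chains of each type form a definable set.

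The final position of a chain $\omega$ is unfavorable. Hence there are $y_\omega,v_\omega$, a point $c_\omega\in R_r(\omega)$ and a number $\kappa_\omega>0$ such that

$$R_r(\omega)\cap K(y_\omega,v_\omega)=\emptyset,\qquad R_j(\omega)-c_\omega\perp T_j,\tag{5}$$

$$\operatorname{dist}(p,T_j)\le\kappa_\omega|p-a_j|^2,\qquad p(z-c_\omega)\ge-\kappa_\omega|p-a_j|^2\tag{6}$$

for $1\le j\le r$, $p\in H_j$ and $z\in R_{j-1}(\omega)$. Here $R(\omega)=R(y_\omega,v_\omega)$, and $R_j(\omega)$ is formed with the weights of $\omega$. The first inequality in (6) holds because $H_j$ is bounded and is a $C^2$ manifold near $a_j$. The second inequality and the orthogonality come from Lemma 3. We choose $y_\omega,v_\omega,c_\omega,\kappa_\omega$ definably in $\omega$.

The next lemma translates the sets $R(\omega)$ so that each chain selects its own set and no other.

LEMMA 4. *The set of chains is a countable union of nonempty compact sets $P$, on each of which $y_\omega,v_\omega$ are continuous and there is a continuous map $\omega\mapsto z_\omega\in E^N$ with the following properties. Let $F=\bigcup_{\omega\in P}(z_\omega+R(\omega))$, and form $F_j(\omega)$ with the weights of $\omega\in P$. Then:*

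(α) *For $\omega'\in P$ and $z\in R(\omega')$, the point $z_{\omega'}+z$ lies in $F_j(\omega)$ if and only if $\omega,\omega'$ have the same first $j$ weights and $z\in R_j(\omega')$.*

(β) *$F_j(\omega)$ lies in a translate of the space $Z_j$ of $\omega$.*

PROOF. Split the chains of each type into cells on which $y_\omega,v_\omega,c_\omega,\kappa_\omega$ and the orthogonal projections $\pi_j$ onto $T_j$ are continuous. Cells are σ-compact. So each cell is a countable union of compact sets $P$ on which $\kappa_\omega$ has an upper bound $\kappa$ satisfying $(N+1)\kappa\operatorname{diam}P\le1/4$. Fix $(a_1^0,\dots,a_r^0)\in P$ and put

$$w_\omega=\sum_{j=1}^r\pi_j(a_j^0-a_j),\qquad z_\omega=8\kappa w_\omega-c_\omega .$$

Let $\omega,\omega'\in P$ have the same first $j-1$ weights, and mark the objects belonging to $\omega'$ with primes. The types agree, so $a_j\in H_j'$. By (6), the vector $e=a_j-\pi_j'a_j$ satisfies $|e|\le\kappa|a_j-a_j'|^2$. Orthogonality of the subspaces within each chain gives

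$$a_jw_\omega=a_j(a_j^0-a_j),\qquad a_jw_{\omega'}=a_j(a_j^0-a_j')+e\,(w_{\omega'}-a_j^0+a_j').$$

Now $a_j(a_j-a_j')=\frac12|a_j-a_j'|^2$ and $|w_{\omega'}-a_j^0+a_j'|\le(N+1)\operatorname{diam}P$. Therefore

$$a_j(w_{\omega'}-w_\omega)\ge\tfrac14|a_j-a_j'|^2 .$$

With (6) this gives, for $z\in R_{j-1}(\omega')$,

$$a_j(z_{\omega'}+z)-a_j(z_\omega+c_\omega)\ge\kappa|a_j-a_j'|^2 .$$

If $a_j=a_j'$, the left side equals $a_j(z-c_{\omega'})$, which vanishes exactly when $z\in R_j(\omega')$. Thus (α) follows by induction on $j$.

By (α) and (5), for $i\le j$ the projection $\pi_i$ has the constant value $8\kappa\pi_i(a_i^0-a_i)$ on $F_j(\omega)$. This proves (β). ∎

List these sets as $P_1,P_2,\dots$, repeating them if necessary, with maps $z^\nu_\omega$ and unions $F^\nu$. Choose $l_\nu>0$ with $\sum l_\nu=1$ and $\sum l_\nu\max_{P_\nu}|z_\omega^\nu|<\infty$. Let $\Sigma$ be the convex set of all sums $\sum l_\nu\zeta_\nu$ with $\zeta_\nu\in\operatorname{co}F^\nu$.

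LEMMA 5. *Let $\zeta=\sum l_\nu\zeta_\nu$, where each $\zeta_\nu$ is a convex combination of points $z^\nu_\omega+z$ with $\omega\in P_\nu$ and $z\in K(y_\omega,v_\omega)$. Then $\zeta-\zeta'\in\Lambda\setminus\{0\}$ for some $\zeta'\in\Sigma$.*

PROOF. Suppose not. Call the points occurring with positive coefficient in $\zeta_\nu$ its *constituents*. We build a chain step by step. Given its first $j$ weights, let $\mathcal N_j$ be the set of $\nu$ for which $P_\nu$ contains a chain beginning with them. This set is nonempty, since every initial segment extends to a chain. We shall ensure that the constituents of $\zeta_\nu$ lie in $F^\nu_j$ for all $\nu\in\mathcal N_j$. This is clear for $j=0$.

If the position reached is not final, consider

$$\operatorname{co}\bigcup_{\nu\in\mathcal N_j}l_\nu(F_j^\nu-\zeta_\nu).$$

This set contains $0$, lies in $Z_j$ by (β), and is contained in $\Sigma-\zeta$. It is therefore disjoint from the nonempty convex set $-(\Lambda\cap Z_j)\setminus\{0\}$. Separation in $Z_j$ gives a unit vector $a_{j+1}\in H^0$ which is nonnegative on the displayed set.

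For $\nu\in\mathcal N_j$ we then have $a_{j+1}z\ge a_{j+1}\zeta_\nu$ on $F^\nu_j$. As $\zeta_\nu$ is an average of its constituents, they all lie in $F^\nu_{j+1}$. Since $\mathcal N_{j+1}\subset\mathcal N_j$, the induction continues.

We arrive at a chain $\omega$, which belongs to some $P_\nu$. The constituents of $\zeta_\nu$ lie in $F_r^\nu(\omega)$. By (α), $K(y_\omega,v_\omega)$ meets $R_r(\omega)$, contrary to (5). ∎

END OF THE PROOF OF THEOREM 2. A *ν-block* consists of a chain $\omega\in P_\nu$, convex coefficients $\theta_0,\dots,\theta_{N+n}$, and controls $u_0,\dots,u_{N+n}$ such that

$$(y_\omega,u_i)\in S_0,\qquad \sum\theta_if(y_\omega,u_i)=v_\omega .$$

Let $\Pi_\nu$ be the set of lists of $N+1$ ν-blocks together with $N+1$ convex coefficients. It is nonempty and compact. Put

$$X=X_0=\prod_\nu\Pi_\nu\times[\lambda\in\Lambda\mid|\lambda|=1]\times\{1,2,\dots,\infty\}.$$

This is a compact metrizable space.

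Divide $[0,1]$ into consecutive intervals of lengths $l_\nu$. For $x=(\xi,\lambda,k)$, divide the $\nu$th interval into $N+1$ intervals $J$ in the proportions given by $\xi_\nu$. Each $J$ then carries a block. On $J$ let $Mx=y_\omega$, and define $Lx$ as follows.

- If $k=\infty$, let $Lx=v_\omega$.
- If $k<\infty$, cut $J$ into $k$ equal parts, cut each part in the proportions $\theta_i$, and let $Lx=f(y_\omega,u_i)$ on the $i$th pieces.

Finally, with $1/\infty=0$, let

$$h(x)=\sum_J|J|\,z^\nu_\omega+\lambda/k .$$

The series converges uniformly, so $h$ is continuous. The endpoints and values of the pieces depend continuously on $\xi$. Hence $M$ is continuous in measure, and $L$ is continuous in $L_1$ for each fixed $k$. The functions $Lx$ are uniformly bounded, and the primitives of $L(\xi,\lambda,k)$ and $L(\xi,\lambda,\infty)$ differ by at most $2\max|f|/k$. So $L$ is weakly continuous on $X$.

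Let $\Omega$ be the class of all admissible pairs. It is closed, and it is nonempty because the controls $u_i$ may be used when $k<\infty$. We show that no pair is optimal.

Suppose $k<\infty$. The possible values of $\int g$ are exactly the sums $\sum_{J,i}|J|\theta_ic_{J,i}$ with $c_{J,i}\in\operatorname{co}K(y_\omega,f(y_\omega,u_i))$. This set does not depend on $k$. Passing from $k$ to $k+1$ therefore lowers any given cost by $\lambda/(k(k+1))$.

Suppose $k=\infty$. The mean of $g$ over each $J$ of positive length lies in $\operatorname{co}K(y_\omega,v_\omega)$. So the cost $\zeta$ has the form required in Lemma 5, and $\zeta=\zeta'+\delta\lambda'$ with $\zeta'\in\Sigma$, $\delta>0$, $\lambda'\in\Lambda$ and $|\lambda'|=1$. By Carathéodory's theorem, applied to $\operatorname{co}F^\nu$ and to $Q^*(y_\omega)$, there is $\xi'$ for which

$$\zeta'=\sum_J|J|\Big(z_\omega^\nu+\sum_i\theta_ig(y_\omega,u_i)\Big).$$

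For finite $k'$, the point $(\xi',\lambda',k')$ with the controls $u_i$ has cost $\zeta'+\lambda'/k'$. This improves on $\zeta$ as soon as $k'>1/\delta$. Thus (i) fails. ∎

5\. **A special case.** Let $S\subset[0,1]\times E^n\times E^m$ be compact, and let $f:S\to E^n$, $g:S\to E^N$ and $g^0:[0,1]\times E^n\to E^N$ be continuous. Let $B_0,B_1\subset E^n$ be closed, and let $\Lambda$ be the positive cone of $E^N$. Take for $\Omega$ all pairs with $x$ absolutely continuous, $u$ measurable, and

$$dx/dt=f(t,x,u),\quad (t,x,u)\in S\ \text{ a.e.},\qquad x(0)\in B_0,\quad x(1)\in B_1 .$$

The cost is $I[x,u]=\int_0^1\big(g(t,x,u)+g^0(t,x)\big)\,dt$.

COROLLARY. *If $\Omega\ne\emptyset$ and $f,g$ have property* (Q₂) *for some system of weights, then a Pareto optimal solution exists, whatever the term $g^0$.*

PROOF. Let $X=X_0$ consist of the functions whose uniform norm and Lipschitz constant are at most a fixed large number, with the uniform topology. Put $Mx=x$, $Lx=x'$ and $h(x)=\int g^0(t,x)\,dt$. Then $X$ is compact, $\Omega$ is closed, and Theorem 1 applies with $c=0$. ∎

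EXAMPLE. Let $n=1$, $N=3$, $0\le x\le\pi/2$ and $u=(v,w)\in[-1,1]^2$. Write $e(x)=(\cos x,\sin x)$, and for rational $q>1$ put

$$f=v,\qquad g=(1-|v|)\,\big(w\,e'(x)+|w|^qe(x),\ 1\big).$$

*Property* (Q₂) *holds for some system of weights if and only if $q>2$. It never holds for a system of constant families.*

To prove this, let $\Gamma_x=[(w\,e'(x)+|w|^qe(x),1)\mid |w|\le1]$. For $|v|\le1$,

$$K(x,v)=(1-|v|)\Gamma_x,\qquad R(x,v)=(1-|v|)\operatorname{co}(\{0\}\cup\Gamma_x).$$

For $|v|=1$ these sets coincide, so let $|v|<1$. If $a=(e(x),0)$ and $b=(e'(x),0)$, minimizing $|w|^q\pm\epsilon w$ gives

$$D(R,a,b,\epsilon)=c\,\epsilon^{q/(q-1)}\quad\text{for small }\epsilon,\qquad c>0.\tag{7}$$

Suppose $q>2$. Take $p_1(s)=(e(s),0)$ for $0<s<\pi/2$, and $p_2=(0,0,1)$. Then (1) holds. If $s=x$, the set $R$ is degenerate by (7), and nothing is required. If $s\ne x$, the function $w\sin(s-x)+|w|^q\cos(s-x)$ has a unique minimizer and a negative minimum. So $R_1$ is a single point of $K$. This proves (Q₂).

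Now suppose that $q\le2$, or that all families are constant, and take any branch of any system. As in §4, if $\lambda\in\Lambda$ and $a_1\lambda=\dots=a_j\lambda=0$, the tangents of level $j$ annihilate $\lambda$. In particular, initial zero weights have zero tangents and can be ignored. The first nonzero weight has the form $a=(\alpha e(x),\beta)$ with $\alpha,\beta\ge0$. Consider $R=R(x,0)$ for this $x$.

If $\beta>0$, then $a$ is positive on $\Gamma_x$. So $R^a=\{0\}$, and $m(R,\cdot)$ vanishes near $a$.

If $\beta=0$, then $R^a$ is the segment from $0$ to $\lambda=(0,0,1)$. The tangents annihilate $\lambda$, so $R$ is nondegenerate at $a$ along them, by (7) and Lemma 3 when $q\le2$, and trivially when they are zero. The following weights leave the segment unchanged until one of them is positive on $\lambda$ and reduces it to $\{0\}$. At all these later levels $D=0$ for small $\epsilon$.

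In both cases $R$ is nondegenerate on the branch and $R_r=\{0\}$, whereas $0\notin K(x,0)$. So (Q₂) fails, and the assertion is proved.

For $q>2$, the Corollary thus gives a Pareto optimal solution for every $g^0$ and all feasible boundary data. Yet property (Q) fails, and no fixed weighted sum or lexicographic order satisfying (1) restores convexity. For $1<q\le2$, Theorem 2 gives a problem of the general type of §2, with the same $f$ and $g$, which has no Pareto optimum.
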